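# Sharp Rates for Subsidized Prediction Markets with Risk Averse Traders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a truthful, sybilproof prediction market with expected subsidy at most $\beta$ can pay per bit of information when risk attitudes are unknown. Dimitrov, Sami and Epelman showed that if every concave utility must be served, the worst-case payment decreases exponentially with the number $n$ of traders. We show that the optimal guarantee is exactly $4\beta\,2^{-n}$ when the subsidy is evaluated at even odds. We also show that two risk attitudes already force exponential decay: risk neutrality, together with any one utility of positive Arrow–Pratt risk aversion at zero. For such a pair the optimal guarantee is $\Theta(2^{-n/2})$. If the second utility has a kink at zero, the decay occurs in every information structure whose middle trader contributes $e^{-o(n)}$ bits, and we determine its exponent. Finally, when all concave utilities are served, the base $1/2$ remains optimal if rewards may depend on later reports, provided incentives hold for each fixed sequence of those reports.

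## 1 Introduction and Related Work

A subsidized prediction market buys information from a sequence of traders. For myopic, risk-neutral traders, Hanson's logarithmic market scoring rule [5] pays a fixed expected amount per bit, however many traders arrive.

Dimitrov, Sami and Epelman [3] showed that unknown risk aversion changes this. Their mechanisms are myopically strategyproof and sybilproof for all concave utilities, and have bounded subsidy. Given any such mechanism, they construct information structures in which some trader's *normalized expected reward*, her expected reward per bit, is $O(\gamma^n)$ for a constant $\gamma$ between $80/81$ and $1$. Their own mechanism pays on the order of $4^{-n}$.

This leaves three questions. *What is the true rate? Is the decay caused by extremely risk-averse traders? Is it confined to information structures built against the mechanism?* We answer all three. Each of our impossibility results assumes that risk neutrality is among the attitudes to be served.

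Theorem 1 bounds the worst-case normalized reward by the largest prize in a fair-coin gamble of mean $\beta2^{1-n}$ that every type accepts. For the class of all concave utilities, this gives the exact optimum $4\beta\,2^{-n}$. For risk neutrality and one smooth type with positive risk aversion at zero, however slight, it gives $O(2^{-n/2})$. For each large target size $n$ we construct a mechanism that matches this order for all types of bounded risk aversion.

Theorem 2 holds for every information structure, provided one type has a kink at zero, as is the case in [3]. It shows that the best normalized reward that can be guaranteed to trader $\lceil\alpha n\rceil$ is $2^{-(H(\alpha)+o(1))n}$ whenever she contributes $e^{-o(n)}$ bits on average. Here $H$ is the binary entropy. The kink is needed: under bounded, smooth risk aversion we obtain inverse-polynomial rewards in a structure with identically distributed signals.

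Theorem 3 removes the assumption of [3] that rewards do not depend on later reports, with incentives required for each fixed continuation.

### 1.1 Related Work

The closest work is [3] and its journal version [4]. We take the model from [3], along with two observations: arbitrary risk aversion forces nonnegative rewards, and nonnegative rewards have comparable expectations under nearby beliefs. With only two types, rewards may be negative. We therefore compare the two proper scoring rules that the types face, using Savage's representation [9].

Winkler and Murphy [11] correct scoring rules for a known utility. Allen [1] handles unknown utilities by paying in lottery tickets, and Karni [6] does so with a random threshold. Our mechanisms use both devices. Liu and Saona [7] study scoring rules for a single agent with exponential utility, without sybil constraints.

For rewards that do not depend on forecasts, Mazorra and Della Penna [8] show that the optimal symmetric sybilproof share of a prize is $2^{1-n}$. Zhang, Zhang and Zhao [12] use the binomial inequality (3) below, and geometric positional weights, in query networks. We borrow these ideas. In a market, each identity faces its own history-dependent scoring rule, and most of our work goes into relating these rules.

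## 2 Model, Notation, and Definitions

An outcome $\omega\in\{0,1\}$ is to be forecast. Traders make reports $r_1,\dots,r_n\in[0,1]$ in sequence, and trader $i$ sees the history $\mu_i=(r_1,\dots,r_{i-1})$. We write $\mu r$ for the history $\mu$ followed by $r$. A mechanism pays a possibly random reward $\rho(r_i,\mu_i,n,\omega)$, using randomness independent of the outcome and of the traders' signals. Anonymity and guaranteed liquidity are built into this form.

A *type* is a concave nondecreasing function $V:\mathbb R\to\mathbb R$ with $V(0)=0$. The risk-neutral type is $\mathrm{id}(x)=x$. Let $\mathcal V_{\rm all}$ be the class of all types. For $a>0$, let $\mathcal V_a$ be the class of types with
$$x-ax^2\le V(x)\le x\qquad(|x|\le1).$$
This is our notion of bounded risk aversion. By concavity, these types satisfy $V(x)\le x$ for all $x$.

We write $E_p$ for expectation over the mechanism's randomness and an outcome with $\Pr(\omega=1)=p$. We assume that $\rho$ and $V(\rho)$ have finite expectations for the types under consideration. Fix $\beta>0$. A mechanism is *admissible* for a class $\mathcal V$ if the following hold for all $V\in\mathcal V$, all $n$, and all histories, beliefs and reports.

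**P1: Myopically Strategyproof.** The report $r=p$ maximizes $E_pV(\rho(r,\mu,n,\omega))$, and the maximum is nonnegative.

**P2: Sybilproofness.**
$$E_pV(\rho(p,\mu,n,\omega))\ge E_pV\big(\rho(r,\mu,n+1,\omega)+\rho(r',\mu r,n+1,\omega)\big).$$

**P3: Bounded Subsidy.** $\sum_{i=1}^nE_{1/2}\,\rho(r_i,\mu_i,n,\omega)\le\beta$.

The setting of [3] is $\mathcal V=\mathcal V_{\rm all}$, and we evaluate P3 at the prior $1/2$ used there. Allowing ties in P1 only strengthens the impossibility results. Section 3.1 explains how to remove ties from our mechanisms.

**Information Structure.** This is a joint distribution of $\omega$ and finite-valued signals $s_1,\dots,s_n$, with prior $p_0=\Pr(\omega=1)$. Honest Bayesian traders report $p_i=\Pr(\omega=1\mid\mu_i,s_i)$. Then $\Pr(\omega=1\mid\mu_{i+1})=p_i$, so the reports form a martingale.

**Informativeness.** With $H$ measured in bits, the informativeness of trader $i$ at a history $\mu$ of positive probability is
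$$J_i(\mu)=H(p_{i-1})-E[H(p_i)\mid\mu_i=\mu]\in[0,1].$$

**Normalized Expected Reward.** Let $R_i(\mu)$ be her expected reward given $\mu_i=\mu$. When $J_i(\mu)>0$, put $\nu_i(\mu)=R_i(\mu)/J_i(\mu)$. The optimal guarantee is
$$\Gamma_n(\mathcal V)=\sup\ \inf\ \nu_i(\mu).$$
The supremum is over mechanisms admissible for $\mathcal V$. The infimum is over $n$-trader structures, traders and histories.

Let $B(p)=2\sqrt{p(1-p)}$. Topsøe [10] proved that $H(p)\le(4p(1-p))^{1/\ln4}$, which implies $H^{3/4}\le B$. This and Pinsker's inequality give
$$2E[(p_i-p_{i-1})^2\mid\mu_i]\ \le\ J_i\ \le\ J_i^{3/4}\ \le\ B(p_{i-1}).\tag{1}$$

A *score* $S(r,\omega)$ is extended to beliefs by $S(r,p)=pS(r,1)+(1-p)S(r,0)$.

## 3 Proposed Mechanisms

The mechanisms in this section show that the bounds of Section 4 are sharp.

### 3.1 Arbitrary Risk Aversion

Allen's sweepstakes reduce the design problem to the risk-neutral case.

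**Lemma 1.** *Let $S_n(r,\omega\mid\mu)\in[0,2\beta]$ be nonincreasing in $n$, with $S_1(\frac12,\frac12)\le\beta$. Suppose that paying $S$ satisfies P1 and P2 for $\mathrm{id}$. Then paying $2\beta$ with probability $S/(2\beta)$, and zero otherwise, is admissible for $\mathcal V_{\rm all}$.*

*Proof.* The expected utility of one report is its expected score times $V(2\beta)/(2\beta)\ge0$. This gives P1. It also gives P2, because $V(x+y)\le V(x)+V(y)$ for $x,y\ge0$.

For P3, let $g_j=S_j(\frac12,\frac12\mid\mu_j)$. For $j<n$, P2 and monotonicity in $n$ give $g_j\ge S_n(r_j,\frac12\mid\mu_j)+g_{j+1}$. Also $g_n\ge S_n(r_n,\frac12\mid\mu_n)$ by P1. Summing bounds the subsidy by $g_1\le\beta$. ∎

**Proposition 1.** *Each of the following guarantees is achieved, for all $n$, structures, traders and histories, by a mechanism admissible for $\mathcal V_{\rm all}$:*

(a) $\nu_i\ge 3\beta\big/\big(4n\binom{n-1}{i-1}\big)$;

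(b) $\nu_i\ge4\beta\,2^{-n}$.

*Proof.* (a) The weights
$$w_{n,i}=\int_0^1t^{i-1}(1-t)^{n-i}\,dt=\frac1{n\binom{n-1}{i-1}}$$
satisfy $w_{n,i}=w_{n+1,i}+w_{n+1,i+1}$. Hence Lemma 1 applies to the weighted Brier score [2] $\beta w_{n,i}(1-(\omega-r)^2)$. An honest trader expects at least $\frac34\beta w_{n,i}$, and $J_i\le1$.

(b) Treat $r\ge\frac12$ as a guess that $\omega=1$, and $r<\frac12$ as a guess that $\omega=0$. Score $4\beta2^{-n}$ for a correct guess and zero otherwise. Lemma 1 applies. Since $\max\{p,1-p\}\ge1-H(p)$, an honest guess is correct with probability at least $1-E[H(p_i)\mid\mu_i]\ge J_i$. ∎

Choosing between two admissible mechanisms by a single coin toss at settlement preserves admissibility. In mechanism (a), honesty is the unique optimum for every type that is not constant on $[0,\infty)$. Running (a) with a small probability therefore removes ties for these types from any of our mechanisms, at an arbitrarily small relative cost.

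A mechanism designed for a particular structure can do better than $2^{-n}$.

**Proposition 2.** *For all large $N$ there are a mechanism admissible for $\mathcal V_{\rm all}$ and an $N$-trader structure in which, for every $i$, $EJ_i\ge N^{-2}$ and $\nu_i\ge2^{-N+\Omega(\sqrt{N\log N})}$ at every history.*

*Proof.* Put $\theta=\sqrt{\ln N/(18N)}$, $c=e^\theta$, $\lambda=c^3$ and $\gamma=1/(c+c^{-2})$. Take $N$ large enough that $\lambda\le2^{1/3}$. For $d\in\mathbb Z$ let $q_d=\lambda^d/(\lambda^d+\lambda^{-d})$, and define
$$F=\{(x,y)\in\mathbb R_{\ge0}^2:\ x+y\le1,\ \ \lambda x+y/\lambda\le c,\ \ x/\lambda+\lambda y\le c\}.$$

Suppose the history is a walk on the points $q_d$ that starts from $q_0=\frac12$, changes $d$ by $\pm1$ with each report, and is now at $q_d$. In a market of size $n$, offer the score vectors
$$(S(r,1),S(r,0))=2\beta\gamma^{n-1}(\lambda^{-d}x,\lambda^dy),\qquad(x,y)\in F.$$
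Assign to report $r$ a vector that is optimal under belief $r$. For $r=q_{d+1}$ the objective is proportional to $\lambda x+y/\lambda$, and we choose the maximizer $(c/\lambda,0)$. For $r=q_{d-1}$ we choose $(0,c/\lambda)$. After any other history, all scores are zero.

The scores satisfy P1 for $\mathrm{id}$ and are nonincreasing in $n$. They lie in $[0,2\beta]$ because $\gamma\lambda\le1$ and $|d|<n$. Also $S_1(\frac12,\frac12)\le\beta$.

For P2, a first report other than $q_{d\pm1}$ leaves nothing for the second report, so it cannot help. By symmetry, consider the first report $q_{d+1}$. The two scores add up to $2\beta\gamma^n(\lambda^{-d}x',\lambda^dy')$, where $x'=(c+x)/\lambda$ and $y'=\lambda y$ for some $(x,y)\in F$. We have
$$\begin{aligned}
x'+y'&\le c/\lambda+c=1/\gamma,\\
\lambda x'+y'/\lambda&=c+x+y\le c+1\le c/\gamma,\\
x'/\lambda+\lambda y'&\le c/\lambda^2+\lambda(x/\lambda+\lambda y)\le c(\lambda^{-2}+\lambda)\le c/\gamma.
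\end{aligned}$$
The second line uses $c/\gamma-c-1=(c-1)^2(c+1)/c$. The third uses that $t+t^{-2}$ decreases on $[1,2^{1/3}]$. Thus $\gamma(x',y')\in F$, so the combined score was already on offer to a single report. This proves P2 for $\mathrm{id}$, and Lemma 1 applies.

Now take prior $\frac12$ and conditionally independent signals, each equal to $\omega$ with probability $q_1$. Honest reports follow a walk on the $q_d$, and
$$B(q_d)=\frac2{\lambda^d+\lambda^{-d}},\qquad E[B(p_i)\mid\mu_i]=\frac{B(p_{i-1})}{\cosh3\theta}.$$
An honest report $p_i$ has expected score $\beta c\gamma^{N-1}B(p_i)$. By (1), $\nu_i\ge\beta c\gamma^{N-1}/\cosh3\theta$. Since $1/\gamma=2-\theta+O(\theta^2)$, this is the claimed reward.

Finally, $|p_i-p_{i-1}|=\frac14(\lambda-\lambda^{-1})B(p_i)B(p_{i-1})\ge\theta B(p_{i-1})^2$. By (1) and Jensen's inequality,
$$EJ_i\ge2\theta^2(\cosh3\theta)^{-4N}\ge2\theta^2e^{-18\theta^2N}=\frac{\ln N}{9N^2}\ge N^{-2}$$
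for large $N$. ∎

### 3.2 Bounded Risk Aversion

Traders in $\mathcal V_a$ accept a small risk in exchange for a fee that is quadratic in the stake. We exploit this by combining a random threshold with a truncated logarithmic market scoring rule.

A *threshold lottery* has a fee $u\ge0$, a scale $b>0$ and a cutoff $\eta\in(0,\frac12)$. Let $q$ be the preceding report, with $q=\frac12$ for the first trader. A report $r$ is paid as follows.

1. Draw $t\in(0,1)$ with density $1/(\pi\sqrt{t(1-t)})$. Put $z=\pi b/\sqrt{t(1-t)}$ if $t\in[\eta,1-\eta]$, and $z=0$ otherwise.
2. If $t$ lies between $q$ and $r$, put $\zeta=\omega$. Otherwise draw an independent bit $\zeta$ of mean $t$.
3. Pay $u+Y$, where $Y=\operatorname{sign}(t-q)\,z\,(\zeta-t)$.

The largest stake is $z^*=\pi b/\sqrt{\eta(1-\eta)}$. Let $\Psi$ equal $-H\ln2$ on $[\eta,1-\eta]$, and extend it to $[0,1]$ by its tangents at the two ends. Put
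$$K(p,q)=\Psi(p)-\Psi(q)-\Psi'(q)(p-q)=\int_q^p(p-t)\Psi''(t)\,dt\ge0.$$

**Lemma 2.** *In a threshold lottery, honesty is optimal for every type, and*
$$E_p(u+Y)=u+b\,[K(p,q)-K(p,r)].$$
*If $u+z^*\le1$, the expected utility of an honest trader in $\mathcal V_a$ is at least*
$$u-2au^2-2a\pi^2b^2+(1-2az^*)\,bK(p,q).$$

*Proof.* Given $t$, the two possible prizes do not depend on $r$. For $t>q$, the larger prize has probability $p$ if $r>t$, and $t$ otherwise. For $t<q$, it has probability $1-p$ if $r<t$, and $1-t$ otherwise. Honesty selects the larger probability in both cases. Integrating over $t$ gives $E_pY=b\int_q^r(p-t)\Psi''(t)\,dt$, which is the stated mean.

For an honest trader, $E_p[Y\mid t]\ge0$. The identity $(\zeta-t)^2=t(1-t)+(1-2t)(\zeta-t)$ then gives $E_pY^2\le\pi^2b^2+z^*E_pY$. Now use $V(u+Y)\ge u+Y-2au^2-2aY^2$. ∎

**Proposition 3.** *Fix $a>0$. For all large $N$ the following hold.*

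(a) *$\Gamma_N(\mathcal V_a)\ge(\ln2)\sqrt{\epsilon/(160a)}\;2^{-N/2}$, where $\epsilon=\min\{\beta,1,1/(9a)\}$.*

(b) *There are a mechanism admissible for $\mathcal V_a$ and a structure with $N$ conditionally i.i.d. signals in which $J_i=\Omega(N^{-2})$ and $\nu_i=\Omega(N^{-4})$ for all traders and histories.*

*Proof.* Both mechanisms pay nothing in markets of size $n>N$. Since $V(x)\le x$, we may bound the utility of a sybil attack by its expected payment.

(a) Let $b=\sqrt{\epsilon/(160a)}\,2^{-N/2}$ and $\eta=\epsilon2^{-N-2}/b$. For $n\le N$, use threshold lotteries with scale and fee
$$b_n=(2-n/N)\,b,\qquad u_n=\epsilon\,(2^{-n}+4^{-n}-2^{-N-1}).$$
These formulas are also nonnegative at $n=N+1$. We have $u_n\le\frac32\epsilon2^{-n}$ and $z^*=O(2^{-N/4})$. So for large $N$, $u_n+z^*\le1$ and $(1-2az^*)b_n\ge b_{n+1}$. Moreover,
$$2au_n^2+2a\pi^2b_n^2\le\tfrac12\epsilon4^{-n}+\epsilon2^{-N-1}=u_n-2u_{n+1}.$$

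By Lemma 2, honest utility is at least $2u_{n+1}+b_{n+1}K(p,q)\ge0$. Two reports $r,r'$ earn $2u_{n+1}+b_{n+1}[K(p,q)-K(p,r')]$ in expectation if $n<N$, and nothing if $n=N$. This proves P1 and P2. The expected subsidy telescopes to $nu_n-b_nK(\frac12,r_n)\le\beta$.

We have $0\le-H\ln2-\Psi\le-\ln(1-\eta)\le2\eta$. Hence
$$E[K(p_i,q)\mid\mu_i]\ge E[\Psi(p_i)\mid\mu_i]-\Psi(p_{i-1})\ge J_i\ln2-2\eta.$$
Since $u_N\ge2\eta b$, we obtain $R_i\ge bJ_i\ln2$ in a market of size $N$.

(b) Let $\eta=1/(6N)$, $b=\eta^2/(400aN^2)$ and $f=200ab^2$. Call a history *regular* if each report lies in $[\eta,1-\eta]$ and differs from its predecessor (initially $\frac12$) by at least $\eta$. Pay nothing after an irregular history. After a regular one, give trader $i$ of $n\le N$ a threshold lottery with
$$b_{n,i}=\big(3-(n+i)/N\big)b,\qquad u_n=(N+1-n)f.$$
Every payment is $O(N^{-7/2})$ in absolute value, so P3 holds for large $N$. As $18\pi^2<200$, Lemma 2 shows for large $N$ that honest utility is at least
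$$u_{n+1}+\Big(b_{n,i}-\frac b{2N}\Big)K(p,q)\ge0.$$
This gives P1. It also gives P2 when $n=N$, or when the first sybil report $r$ makes the history irregular.

In the remaining case, honest utility exceeds the attacker's expected payment by at least
$$\frac b{2N}K(p,q)+\frac bNK(p,r)-u_{n+1}.$$
The sum $K(p,q)+K(p,r)$ is minimized at some $p$ between $q$ and $r$. On that interval $\Psi''\ge4$, so the sum is at least $(q-r)^2\ge\eta^2$. Since $u_{n+1}\le Nf=b\eta^2/(2N)$, P2 follows.

Take prior $\frac12$ and conditionally independent symmetric binary signals with likelihood ratio $e^{1/N}$. Honest log-odds stay in $[-1,1]$, so every report moves the price by at least $\eta$ and every honest history is regular. Therefore $R_i\ge bJ_i\ln2$, and (1) gives $J_i\ge2\eta^2$. ∎

## 4 Impossibility Results

### 4.1 The Optimal Worst-Case Rate

For a class $\mathcal V$ and $u\ge0$, define
$$X(u)=\sup\{x:\ V(x)+V(2u-x)\ge0\ \text{ for all }V\in\mathcal V\}.$$
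This is the largest prize in a fair-coin gamble of mean $u$ that all types accept.

**Theorem 1.** *If $\mathrm{id}\in\mathcal V$, then for every $n$,*
$$\Gamma_n(\mathcal V)\le X(\beta2^{1-n}).$$
*This bound holds even if structures are restricted to prior $\frac12$ and conditionally independent binary signals, each of positive informativeness. Furthermore:*

(a) *$\Gamma_n(\mathcal V_{\rm all})=4\beta\,2^{-n}$ for every $n$.*

(b) *Suppose $\mathcal V$ contains $\mathrm{id}$ and one type with $V(x)=x-(a+o(1))x^2$ as $x\to0$, where $a>0$. Then*
$$\Gamma_n(\mathcal V)\le(1+o(1))\sqrt{2\beta/a}\;2^{-n/2}.$$
*If also $\mathcal V\subseteq\mathcal V_{a'}$ for some $a'$, as holds for the pair $\{\mathrm{id},V\}$, then $\Gamma_n(\mathcal V)=\Theta(2^{-n/2})$.*

The proof has two steps. We first bound what any trader can earn in terms of what an uninformed risk-neutral trader earns. We then use P2 to find a position where the latter amount is small.

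Fix an admissible mechanism and a type $V\in\mathcal V$. Let
$$S_n(r,\omega\mid\mu)=E\rho(r,\mu,n,\omega),\qquad T_n(r,\omega\mid\mu)=EV(\rho(r,\mu,n,\omega)),$$
with expectations over the mechanism's randomness. Write $G_n(p\mid\mu)=S_n(p,p\mid\mu)$ and $U_n(p\mid\mu)=T_n(p,p\mid\mu)$. We omit $n$ and $\mu$ when they are fixed.

By P1, $G(p)=\max_rS(r,p)$ is nonnegative and convex, with subgradient $S(p,1)-S(p,0)$ at $p$. These subgradients lie between their finite values at $0$ and $1$. Hence $G$ is Lipschitz, and almost everywhere
$$G'(p)=S(p,1)-S(p,0),\qquad\Big(\frac Gp\Big)'=-\frac{S(p,0)}{p^2},\qquad\Big(\frac G{1-p}\Big)'=\frac{S(p,1)}{(1-p)^2}.\tag{2}$$
The same statements hold for $U$ and $T$.

**Lemma 3.** *For all $p$, $G(p)\le X(G(\frac12))$.*

*Proof.* Integrating (2) gives
$$2G(\tfrac12)=G(1)+\int_{1/2}^1\frac{S(p,0)}{p^2}\,dp,$$
and likewise for $U$ and $T$. Jensen's inequality gives $T(r,\omega)\le V(S(r,\omega))$. Since $p^{-2}$ is a probability density on $[\frac12,1]$, a second application gives
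$$0\le2U(\tfrac12)\le V(G(1))+V\big(2G(\tfrac12)-G(1)\big).$$
This holds for every $V\in\mathcal V$, so $G(1)\le X(G(\frac12))$. The case $p=0$ is symmetric, and convexity covers the remaining $p$. ∎

We also use the following inequality, which follows by induction from Pascal's rule (compare [12]). If $v_{m,j}\ge v_{m+1,j}+v_{m+1,j+1}$ for $1\le j\le m<n$, then
$$v_{1,1}\ge\sum_{i=1}^n\binom{n-1}{i-1}v_{n,i}.\tag{3}$$

*Proof of Theorem 1.* Fix $\eta\in(0,\frac12)$ and put $p_0=\frac12$. For any fixed market size and history, $S(r,\frac12)\to G(\frac12)$ as $r\to\frac12$, because the subgradients are bounded. We can therefore choose $p_1,\dots,p_{n-1}$ successively, with $\mu_j=(p_1,\dots,p_{j-1})$, so that $p_j\ne p_{j-1}$, $|p_j-\frac12|<\eta$, and
$$S_m(p_j,\tfrac12\mid\mu_j)\ge G_m(\tfrac12\mid\mu_j)-\eta\qquad(j\le m\le n).$$

Apply P2 to a risk-neutral trader with belief $\frac12$ who reports $p_j$ and then $\frac12$. It shows that $v_{m,j}=G_m(\frac12\mid\mu_j)-\eta$ satisfies the hypothesis of (3). By P3, $v_{1,1}\le\beta$. Hence some $i$ has
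$$G_n(\tfrac12\mid\mu_i)\le\beta2^{1-n}+\eta.$$

Now choose conditionally independent symmetric binary signals. For $j<i$, let the signal value $1$ have likelihood ratio $p_j(1-p_{j-1})/((1-p_j)p_{j-1})$. For $j\ge i$, let the signal equal $\omega$ with probability $1-\eta$. Every signal has positive informativeness, and the history $\mu_i$ has positive probability. By Lemma 3 and the monotonicity of $X$,
$$R_i(\mu_i)\le X(\beta2^{1-n}+\eta),$$
while $J_i(\mu_i)\to1$ as $\eta\to0$. For $k\ge1$, concavity gives $V(x/k)\ge V(x)/k$, and so $X(ku)\le kX(u)$. Letting $\eta\to0$ proves the general bound.

For (a), the type $\min\{x,0\}$ gives $X(u)\le2u$. Proposition 1(b) supplies the matching mechanism.

For (b), the function $\phi(x)=x-V(x)$ is convex with its minimum at zero, and $\phi(x)=(a+o(1))x^2$. An acceptable gamble satisfies $\phi(x)+\phi(2u-x)\le2u$. For fixed $\delta>0$ and small $u$, this fails at $x=(1+\delta)\sqrt{u/a}$, and hence at all larger $x$. Thus $X(u)\le(1+o(1))\sqrt{u/a}$. The matching lower bound is Proposition 3(a). ∎

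### 4.2 Every Information Structure

A type with unequal one-sided derivatives at zero can be rescaled so that
$$V(x)\le x-\kappa|x|\quad\text{for all }x,\tag{4}$$
for some $\kappa\in(0,1]$. For the class $\mathcal V_{\rm all}$ we may take $V(x)=\min\{2x,0\}$ and $\kappa=1$.

**Theorem 2.** *Suppose $\mathcal V$ contains $\mathrm{id}$ and a type satisfying (4). Consider any admissible mechanism, any $n$-trader information structure and any trader $i$. Put*
$$A=\frac{4\beta}{\kappa^2\binom{n-1}{i-1}}.$$

(a) *For $0<t\le2i$, the expected number of bits that she sells at a price above $Ae^{t/\kappa}$ satisfies*
$$E\big[J_i\,\mathbf 1\{\nu_i>Ae^{t/\kappa}\}\big]\le e^{-t^2/(16i)}.$$

(b) *If $EJ_i\ge e^{-\ell}$ with $\ell>0$, then at some history*
$$\nu_i\le A\exp\big(4(\ell+\sqrt{i\ell}\,)/\kappa\big).$$

Histories with $J_i=0$ contribute zero to these expectations.

We will apply (3) along the realized sequence of posteriors. This loses a factor that depends on how far the posteriors travel, and a supermartingale shows that long paths carry little information. Write $L(p)=\ln(p/(1-p))$.

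**Lemma 4.** *Under the hypothesis of Theorem 2, for $q\in(0,1)$,*
$$G(p)\le\frac1\kappa\max\Big\{\frac pq,\frac{1-p}{1-q}\Big\}G(q)\qquad(0\le p\le1),\tag{5}$$
$$G(p)\le e^{|L(p)-L(q)|/\kappa}\,G(q)\qquad(0<p<1).\tag{6}$$

*Proof.* Use the type in (4) to define $T$ and $U$, and put $\Delta=G-U$. By (4), $S(p,\omega)-T(p,\omega)\ge\kappa|S(p,\omega)|\ge0$. As $U\ge0$,
$$\kappa G(p)\le\kappa\big(p|S(p,1)|+(1-p)|S(p,0)|\big)\le\Delta(p)\le G(p).\tag{7}$$
Subtracting the two versions of (2) shows that $\Delta(p)/p$ is nonincreasing and $\Delta(p)/(1-p)$ is nondecreasing. Together with (7), this gives (5).

By (2) and (7), $p(1-p)|G'(p)|\le G(p)/\kappa$ almost everywhere. So $Ge^{-L/\kappa}$ is nonincreasing and $Ge^{L/\kappa}$ is nondecreasing, which gives (6). ∎

*Proof of Theorem 2.* Fix a history $\mu_i$ with $J_i>0$. Then $p_0,\dots,p_{i-1}$ lie in $(0,1)$, because the martingale is absorbed at the endpoints. Put $q_j=p_{\min\{j,i-1\}}$, and define
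$$W_j=\sum_{k=1}^j|L(q_k)-L(q_{k-1})|,\qquad v_{m,j}=e^{-W_j/\kappa}\,G_m(q_j\mid q_1,\dots,q_{j-1}).$$

Apply P2 to a risk-neutral trader who reports her belief $q_j$ twice. Then apply (6) to the second report, comparing beliefs $q_j$ and $q_{j+1}$. This shows that $v$ satisfies the hypothesis of (3). Its entries are nonnegative, and $v_{1,1}\le2\beta/\kappa$ by (5) and P3. Since $W_i=W_{i-1}$,
$$G_n(p_{i-1}\mid\mu_i)\le\frac{2\beta\,e^{W_{i-1}/\kappa}}{\kappa\binom{n-1}{i-1}}.$$
Each of the ratios $p_i/p_{i-1}$ and $(1-p_i)/(1-p_{i-1})$ has conditional mean one. So (5) gives
$$R_i\le\frac2\kappa\,G_n(p_{i-1}\mid\mu_i)\le Ae^{W_{i-1}/\kappa}.\tag{8}$$

Next fix $\tau\in(0,\frac14]$ and let the history be random. For $j<i$, put $Z_j=B(p_j)e^{\tau W_j}$ if $p_j\in(0,1)$, and $Z_j=0$ otherwise. When $p_{j-1}\in(0,1)$, let $x\ge y$ be the two numbers $p_j/p_{j-1}$ and $(1-p_j)/(1-p_{j-1})$. Then $Z_j=Z_{j-1}\,x^{1/2+\tau}y^{1/2-\tau}$. Two applications of the weighted arithmetic–geometric mean inequality give
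$$x^{1/2+\tau}y^{1/2-\tau}\le(1+2\tau)^{1/2+\tau}(1-2\tau)^{1/2-\tau}\,\frac{x+y}2\le(1+4\tau^2)\,\frac{x+y}2.$$
The conditional mean of $x+y$ is $2$, and $Z_0\le1$. Therefore $EZ_{i-1}\le e^{4\tau^2i}$.

By (1), $J_i^{1-\kappa\tau}\le B(p_{i-1})$. Combining this with (8),
$$E\big[J_i\,(\nu_i/A)^{\kappa\tau}\big]=E\big[J_i^{1-\kappa\tau}(R_i/A)^{\kappa\tau}\big]\le EZ_{i-1}\le e^{4\tau^2i}.\tag{9}$$

Markov's inequality with $\tau=t/(8i)$ proves (a). For (b), inequality (9) gives
$$\min_\mu\nu_i(\mu)\le A\exp\big((\ell/\tau+4\tau i)/\kappa\big),$$
and we take $1/\tau=4+2\sqrt{i/\ell}$. ∎

**Corollary 1.** *Fix a class $\mathcal V$ as in Theorem 2.*

(a) *Fix $\alpha\in(0,1)$ and let $i=\lceil\alpha n\rceil$. For every sequence of $n$-trader structures with $EJ_i\ge e^{-o(n)}$, the supremum of $\min_\mu\nu_i(\mu)$ over admissible mechanisms is $2^{-(H(\alpha)+o(1))n}$.*

(b) *The supremum of $\min_{i,\mu}\nu_i(\mu)$, over admissible mechanisms and over structures with $EJ_i\ge n^{-2}$ for all $i$, is $2^{-n+\Theta(\sqrt{n\log n})}$.*

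*Proof.* For (a), combine Theorem 2(b), Proposition 1(a) and $\binom{n-1}{i-1}=2^{(H(\alpha)+o(1))n}$. For (b), apply Theorem 2(b) with $i=\lceil n/2\rceil$ and $\ell=2\ln n$. The lower bound is Proposition 2. ∎

Thus a designer who knows the information structure cannot improve the exponent in (a). Proposition 3(b) shows that the corollary is false for $\mathcal V_a$, so hypothesis (4) cannot be dropped.

### 4.3 Rewards That Depend on Later Reports

Now let each reward depend on the entire report sequence. We require P1 and P2 for every belief and every fixed sequence of earlier and later reports by the other traders. P3 is unchanged.

**Theorem 3.** *Consider such a mechanism for a class containing $\mathrm{id}$ and $\min\{x,0\}$, and let $0<c<\frac12$. There is a position $i$, depending only on $n$ and $c$, with the following property. Whenever all $n$ reports lie in $[\frac12-c,\frac12+c]$, trader $i$'s expected reward in either outcome is at most*
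$$\frac{4\beta n}{1-2c}\Big(\frac12+c\Big)^n.$$
*Consequently, there is a structure, independent of the mechanism, in which some trader has $\nu_i=O(\beta n^52^{-n})$ at every history.*

*Proof.* P1 for $\min\{x,0\}$ forces the reward for an interior report to be almost surely nonnegative in both outcomes. Changing the belief within $[\frac12-c,\frac12+c]$ therefore retains at least a fraction $\sigma=(1-2c)/(1+2c)$ of its expectation.

Fix $r_1,\dots,r_n$ in this interval. For $j\le k$, let $g_{j,k}$ be the expected reward of report $r_j$, under belief $r_j$, when the block $r_j,\dots,r_k$ is replaced by that single report. Define $h_{j,k}$ in the same way using $r_k$. Then $g_{j,j}=h_{j,j}$.

For $j<k$, the trader who replaces the block could submit the pair $(r_j,r_k)$ instead. The resulting sequence is the one used to define both $g_{j,k-1}$ and $h_{j+1,k}$. Hence P2 gives
$$g_{j,k}\ge g_{j,k-1}+\sigma h_{j+1,k},\qquad h_{j,k}\ge\sigma g_{j,k-1}+h_{j+1,k}.$$

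Iterating, $g_{1,n}\ge\sum_iw_ig_{i,i}$. The weights $w_i$ are nonnegative, depend only on $n$ and $c$, and sum to $(1+\sigma)^{n-1}=(\frac12+c)^{1-n}$. By P3 for a market of size one, $g_{1,n}\le(1+2c)\beta$. A position of largest weight therefore has $g_{i,i}\le2\beta n(\frac12+c)^n$. Each outcome has probability at least $\frac12-c$ under belief $r_i$, which proves the first claim.

For the second, take prior $\frac12$ and conditionally independent symmetric binary signals with likelihood ratio $e^{1/n^2}$. All reports lie within $c=1/(4n)$ of $\frac12$, and (1) gives $J_i=\Omega(n^{-4})$. ∎

The mechanism of Proposition 1(b) belongs to this larger class, so the base $1/2$ is again optimal.

## 5 Conclusion

When all concave utilities must be served, the optimal worst-case normalized reward is exactly $4\beta\,2^{-n}$. Serving only risk neutrality and one smooth type with positive risk aversion at zero improves this to $\Theta(2^{-n/2})$, which is still exponentially small. The two settings differ more on individual information structures. A kink at zero forces the decay whenever the middle trader contributes $e^{-o(n)}$ bits, whereas bounded, smooth risk aversion permits inverse-polynomial rewards in some such structures. All our impossibility proofs use the risk-neutral type, and the optimal rate for classes that exclude it remains open.

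## References

[1] Allen, F.: Discovering personal probabilities when utility functions are unknown. Management Science 33(4), 542–544 (1987)

[2] Brier, G.W.: Verification of forecasts expressed in terms of probability. Monthly Weather Review 78(1), 1–3 (1950)

[3] Dimitrov, S., Sami, R., Epelman, M.: Subsidized prediction markets for risk averse traders. In: WINE 2009, LNCS 5929, pp. 491–497 (2009)

[4] Dimitrov, S., Sami, R., Epelman, M.: Subsidized prediction mechanisms for risk-averse agents. ACM Transactions on Economics and Computation 3(4) (2015)

[5] Hanson, R.: Combinatorial information market design. Information Systems Frontiers 5(1), 107–119 (2003)

[6] Karni, E.: A mechanism for eliciting probabilities. Econometrica 77(2), 603–606 (2009)

[7] Liu, Y., Saona, R.: Proper and optimal scoring rules for risk-averse agents. arXiv:2611.30563 (2026)

[8] Mazorra, B., Della Penna, N.: The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813 (2023)

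[9] Savage, L.J.: Elicitation of personal probabilities and expectations. Journal of the American Statistical Association 66(336), 783–801 (1971)

[10] Topsøe, F.: Bounds for entropy and divergence for distributions over a two-element set. Journal of Inequalities in Pure and Applied Mathematics 2(2), Article 25 (2001)

[11] Winkler, R.L., Murphy, A.H.: Nonlinear utility and the probability score. Journal of Applied Meteorology 9, 143–148 (1970)

[12] Zhang, Y., Zhang, X., Zhao, D.: Sybil-proof answer querying mechanism. arXiv:2005.13224 (2020)
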